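# Delay-Constrained Shortest Paths: How Many Second-Order Cones a Model Needs

Claude

*Autonomous unpublished manuscript*

**Abstract** The perspective model of Frangioni, Galli and Scutellà for delay-constrained routing has $m+1$ second-order cones on a network with $m$ arcs. We study how many of them can be saved. We first prove that an exact description of the epigraph of a sum of $h$ reciprocals needs $h$ cones, and that a sublevel set needs $h-1$. This holds in any neighborhood of a boundary point, for cones of any dimension, and with any number of linear constraints and of continuous or integer variables. We then consider routing instances whose capacities exceed the flow rate and whose arcs all lie on origin-destination paths. For each of them we find the least number of cones of a correct model. If the model must be as tight as the perspective one, with the deadline as a parameter, then $m$ cones are needed whenever the origin has one outgoing arc or the burst is zero. Finally, we allow semidefinite constraints, counting a block of order $k$ as $k-1$ cones. If the origin has one outgoing arc, tight models whose size is bounded independently of the data need $m-1$ cones in the worst case, even for a fixed deadline.

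**Keywords** Delay-constrained Routing · Second-Order Cone Model · Perspective Reformulation · Extended Formulations · Lower Bounds

**Mathematics Subject Classification** 90C11 · 90C22 · 90C25 · 90C35

## 1 Introduction

To guarantee a deadline to a real-time flow, one has to select a path and reserve a rate on each of its arcs. Under rate-proportional schedulers, the worst-case delay is a weighted sum of the reciprocals of these rates, plus a constant. Frangioni, Galli and Scutellà [1] cast the problem as a Mixed-Integer Second-Order Cone program, and found that a model based on the Perspective Reformulation [2] performs much better than a big-M one. Later work has dealt with other schedulers [3] and with decomposition methods [4, 5]. On a network with $n$ nodes and $m$ arcs, the perspective model has $m+1$ cones, each with its own auxiliary variable. It is remarked in [1, Sect. 4], without proof, that fewer auxiliary variables could not express the delay.

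Neither number is obviously minimal. One cone per reciprocal is the standard construction [6], but a cone of large dimension can handle many terms at once, as it does for a sum of squares. Furthermore, the rates are bounded, and binary variables allow a model to cut their range into small pieces and reuse the same cones on each piece. A lower bound valid for all models must therefore be local.

Most lower bounds for conic formulations start from the factorization theorem of Yannakakis [7] and Gouveia, Parrilo and Thomas [8]. Fawzi [9], Averkov [10] and Saunderson [11] used it to show that some sets have no representation at all by small cones, and Scheiderer [12] studied second-order cone representability by real algebraic methods. The number of cones has mostly been studied for weighted geometric means and power cones [13, 14]. The closest result we know of is due to Wang [13]: a weighted geometric mean of $h$ variables needs $h-1$ three-dimensional cones in representations of a restricted form, and $h/2$ in general ones. The latter bound comes from a polyhedral slice, so it gives nothing when linear inequalities are free. We are not aware of a previous bound for sums of reciprocals that allows either free linear inequalities or integer variables.

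In this paper, we first show that the standard construction for a sum of $h$ reciprocals is optimal, even locally (Theorem 3.1). The slack of its tangent inequalities is Pearson's $\chi^2$ divergence. With too few cones this divergence would be symmetric along a curve through a generic point, and we prove that there is no such curve.

We then turn to routing, under the standing assumptions of Sect. 2.1. We find the least number of cones of a correct model for every instance; it is at most $n-2$ (Theorem 4.1). Hence, the cones of [1] are not all needed for correctness. Almost all of them are needed for tightness. If the burst is zero or the origin has one outgoing arc, a model that is as tight as the perspective one, and has the deadline as a parameter, needs $m$ cones and $m-1$ auxiliary variables (Theorem 4.2). Both bounds are attained for zero burst. We complete the picture with two bounds for a fixed deadline. One concerns models that only match the root bound, on layered networks (Theorem 4.3). The other allows semidefinite constraints, for capacities that are large with respect to the size of the model (Theorem 5.2).

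All the routing models considered are exact. If an error is tolerated, second-order cones can be replaced by linear inequalities [15].

## 2 The Delay-Constrained Routing Problem

### 2.1 The Perspective Model

We are given a directed graph $G=(N,A)$ without parallel arcs, with $n=|N|$ and $m=|A|$, an origin $s$ and a destination $d$. A *path* is a simple $s$-$d$ path, and $x^P$ is the incidence vector of the path $P$. The flow has burst $\sigma\ge0$, rate $\rho>0$, packet size $L>0$ and deadline $\delta$. Arc $e$ has a capacity $c_e$ and a fixed delay $l_e\ge0$ (denoted by $l'_{ij}$ in [1]). We assume throughout that $c_e>\rho$ for all $e$, and that every node and arc lies on a path.

An *allocation* on $P$ is a vector $r\in\mathbb R^A$ with $\rho\le r_e\le c_e$ on $P$ and $r_e=0$ elsewhere. It is *feasible* if

$$D(P,r):=\frac{\sigma}{\min_{e\in P}r_e}+\sum_{e\in P}\Big(\frac L{r_e}+l_e\Big)\le\delta .$$

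The problem asks for a path and a feasible allocation minimizing $\sum_ef_er_e$, for given costs $f\ge0$. With $c_{max}:=\max_ec_e$, the perspective model of [1], which we call PM, requires $x\in\{0,1\}^A$ to be a unit $s$-$d$ flow and

$$0\le r_e\le c_ex_e,\qquad \rho\le r_{min}\le r_e+c_{max}(1-x_e)\qquad e\in A,\tag{1}$$

$$t+\sum_{e\in A}(\theta_e+l_ex_e)\le\delta,\tag{2}$$

$$t\,r_{min}\ge\sigma,\quad t\ge0,\qquad\theta_er_e\ge Lx_e^2,\quad\theta_e\ge0\qquad e\in A.\tag{3}$$

### 2.2 General Conic Models

A *system* is a finite list of constraints $g_j(z)\in K_j$, where some variables may be required to be integer. Each $g_j$ is affine, with arbitrary real coefficients. Each $K_j$ is either $\mathbb R_+$ or a second-order cone $\{(p_0,\bar p):p_0\ge\|\bar p\|\}$ of any dimension. Only constraints of the second kind are counted as *cones*; a rotated cone or a convex quadratic inequality counts as one. In Sect. 5, and only there, we also allow real positive semidefinite cones.

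A *model* of an instance is a system whose variables include $x$ and $r$, such that for each path $P$ the pair $(x^P,r)$ extends to a solution if and only if $r$ is a feasible allocation on $P$. We use two further notions.

- A model is *tight* if every $(x,r)$ allowed by its continuous relaxation is also allowed by that of PM.
- A *parametric model* is a system that has $\delta$ among its continuous variables and is a model for each value of $\delta$. It is tight if it is so for each value.

Any formulation where the deadline is just a right-hand side, as in (2), is parametric. The next lemma is the part of the factorization theorem [8] that we need. It also holds with semidefinite cones.

**Lemma 2.1** *Let $Z\ne\emptyset$ be the solution set of a system without integer variables, and let the affine function $\ell$ be nonnegative on $Z$. Then there are $w_j\in K_j$ and $\beta\ge0$ such that*

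$$\ell(z)=\beta+\sum_j\langle g_j(z),w_j\rangle\qquad\text{for all }z\in Z .$$

*If $\ell(\bar z)=0$ for some $\bar z\in Z$, then $\beta=0$ and $\langle g_j(\bar z),w_j\rangle=0$ for all $j$.*

*Proof* Let $F_j$ be the smallest face of $K_j$ containing $g_j(Z)$. A relative interior point of $Z$ is mapped into the relative interior of each $F_j$. Hence, Slater's condition holds for minimizing $\ell$ over the affine hull of $Z$ subject to $g_j(z)\in F_j$. Conic duality gives the identity, with $\beta=\inf_Z\ell$ and $w_j$ in the dual of $F_j$ within its span. Each face of the cones considered is self-dual within its span, so $w_j\in K_j$. The last claim holds because all the terms are nonnegative. □

## 3 Sums of Reciprocals

For positive $\alpha_1,\dots,\alpha_h$ and $\Delta$, let

$$E:=\Big\{(r,\tau):r>0,\ \sum_{i=1}^h\frac{\alpha_i}{r_i}\le\tau\Big\},\qquad E_\Delta:=\{r:(r,\Delta)\in E\}.$$

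A system *locally describes* one of these sets if the projection of its solutions is contained in the set, and contains all the points of the set in some neighborhood of some boundary point.

We use the coordinates $u_i=\alpha_i/r_i$, and write $r(u)$ for the inverse map. For $v>0$, the affine function

$$\ell_v(r,\tau):=\tau-2\sum_iv_i+\sum_i\frac{v_i^2r_i}{\alpha_i}$$

satisfies

$$\ell_v(r(u),\tau)=\Big(\tau-\sum_iu_i\Big)+\chi(u,v),\qquad\chi(u,v):=\sum_i\frac{(u_i-v_i)^2}{u_i}.\tag{4}$$

It is therefore nonnegative on $E$, and it equals $\chi(u,v)$ on the boundary.

### 3.1 The Asymmetry of the Slack

Let $\mathbb T^h:=(\mathbb C\setminus\{0\})^h$. We call a subset of $\mathbb T^h$ *symmetric* if

$$\Phi(u,v):=\chi(v,u)-\chi(u,v)=\sum_i\frac{(u_i-v_i)^3}{u_iv_i}$$

vanishes for all $u,v$ in it. A point is *generic* if its coordinates are algebraically independent over $\mathbb Q$. By a *curve* we mean an irreducible complex algebraic curve.

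We use three standard facts [16]. A curve in $\mathbb C^h$ is connected and unbounded in the Euclidean topology. Its coordinates are meromorphic functions on a compact connected Riemann surface. Each point of an irreducible variety of positive dimension lies on a curve within the variety.

**Lemma 3.1** *The sum $F:=\sum_iu_i$ is constant on every symmetric curve.*

*Proof* It suffices to show that $F$ has no pole on the Riemann surface of the curve. Fix a point of the surface and a local coordinate centered there. For small $\zeta,\omega\ne0$, the equation $\Phi=0$ reads

$$\sum_i\Big(\frac{u_i(\zeta)^2}{u_i(\omega)}-\frac{u_i(\omega)^2}{u_i(\zeta)}\Big)=3F(\zeta)-3F(\omega).$$

Expand both sides in Laurent series, and keep only the monomials $\zeta^a\omega^b$ with $a<0<b$. The right-hand side has none, and neither has a summand for which $u_i$ is finite and nonzero at the point. Let $I_\infty$ and $I_0$ index the $u_i$ having a pole and a zero there, and let $[\,\cdot\,]_-$ denote the principal part. We obtain

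$$\sum_{i\in I_\infty}\frac{[u_i^2]_-(\zeta)}{u_i(\omega)}=\sum_{i\in I_0}[1/u_i]_-(\zeta)\,u_i(\omega)^2 .$$

Now set $\omega=\zeta$. Each term on the right multiplies a pole of some order $k$ by a zero of order $2k$, so it is holomorphic. Each term on the left differs from $u_i$ by $(u_i^2-[u_i^2]_-)/u_i$, which is holomorphic. Hence, $\sum_{i\in I_\infty}u_i$ is holomorphic at the point, and so is $F$. □

Symmetric curves do exist: one is given by $u_1+u_2+u_3=0$ and $u_1u_2u_3=1$. However, they avoid generic points.

**Proposition 3.1** *A generic point is isolated, in the Euclidean topology, in every symmetric set containing it.*

*Proof* We use induction on $h$. For $h=1$, $\Phi(u,v)=0$ forces $u=v$. Let $h\ge2$, and suppose that a generic point is not isolated in some symmetric set. The Zariski closure of this set in $\mathbb T^h$ is symmetric, as one sees by taking the closure in one argument of $\Phi$ at a time. It has a component of positive dimension through the point, so the point lies on a symmetric curve.

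Any generic point is mapped to any other by a field automorphism of $\mathbb C$. Such a map sends curves to curves and preserves the equation $\Phi=0$, whose coefficients are rational. Thus, *every* generic point of $\mathbb T^h$ lies on a symmetric curve.

Fix a generic $v\in\mathbb T^{h-1}$ and real numbers $t_k\to\infty$ such that each $(v,t_k)$ is generic. Let $\Gamma_k$ be the closure in $\mathbb C^h$ of a symmetric curve through $(v,t_k)$. By Lemma 3.1, the sum of the coordinates is constant on $\Gamma_k$. Hence, the projection of $\Gamma_k$ on the first $h-1$ coordinates is unbounded, as well as connected. For each rational $\kappa$ with $0\le\kappa<\min_i|v_i|$, we can then pick $(v^{k,\kappa},t^{k,\kappa})\in\Gamma_k$ with

$$\|v^{k,\kappa}-v\|_1=\kappa,\qquad\text{and therefore}\qquad|t^{k,\kappa}-t_k|\le\kappa .$$

For large $k$ these points lie in $\mathbb T^h$. Passing to a diagonal subsequence, we may assume that $v^{k,\kappa}\to v^\kappa\in\mathbb T^{h-1}$ for every $\kappa$.

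Consider the equation $\Phi=0$ for the two points indexed by $\kappa$ and $\kappa'$. Its last summand has modulus at most

$$\frac{(\kappa+\kappa')^3}{(t_k-\kappa)(t_k-\kappa')},$$

which tends to zero. Thus, the points $v^\kappa$ form a symmetric subset of $\mathbb T^{h-1}$. Since $\|v^\kappa-v\|_1=\kappa$, the generic point $v=v^0$ is not isolated in it. This contradicts the induction hypothesis. □

### 3.2 The Number of Cones

We need some facts on semialgebraic sets [17]. They are closed under first-order definitions, and have measure zero if their interior is empty. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

**Theorem 3.1**

*(i) A system that locally describes $E$ has at least $h$ cones, and at least $h-1$ continuous variables besides $r$ and $\tau$.*

*(ii) A system that locally describes $E_\Delta$ has at least $h-1$ cones.*

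*Proof* (i) There is an open box $U$ such that $(r(u),\sum_iu_i)$ extends to a solution $z(u)$ for each $u\in U$. The integer variables have countably many assignments, and each of them serves a semialgebraic subset of $U$. One of these subsets has nonempty interior. We fix the corresponding assignment, shrink $U$ accordingly, and call $Z$ the resulting convex solution set.

By (4) and Lemma 2.1, for each $v\in U$ there are $w_j(v)\in K_j$ with $\ell_v=\sum_j\langle g_j,w_j(v)\rangle$ on $Z$. Writing $p_j(u):=g_j(z(u))$, we have

$$\chi(u,v)=\sum_j\langle p_j(u),w_j(v)\rangle,\qquad\langle p_j(u),w_j(u)\rangle=0\qquad u,v\in U .$$

Select $z(\cdot)$ and $w_j(\cdot)$ semialgebraically. After shrinking $U$ again, they are $C^1$, and each $p_j$ and each $w_j$ vanishes either everywhere or nowhere on $U$. Let $J$ be the set of indices for which neither vanishes.

Two nonzero elements of $\mathbb R_+$ are not orthogonal, so $J$ only contains cones. Two nonzero orthogonal elements of a second-order cone lie on opposite boundary rays. Thus, for $j\in J$ we have $w_j(u)=\lambda_j(u)Rp_j(u)$, where $R:=\mathrm{diag}(1,-1,\dots,-1)$ and $\lambda_j$ is a $C^1$ function. Therefore,

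$$\chi(u,v)=\sum_{j\in J}\lambda_j(v)\,\langle p_j(u),Rp_j(v)\rangle .$$

The scalar products are symmetric in $u$ and $v$. Hence, *every fiber of the map $\lambda:U\to\mathbb R^J$ is a symmetric set*.

Suppose that $|J|<h$. On the open set where the Jacobian of $\lambda$ has its largest rank, the fibers are manifolds of positive dimension, by the constant rank theorem. This open set contains a generic point, contradicting Proposition 3.1. So $|J|\ge h$.

Now let $\nu$ be the number of continuous variables besides $r$ and $\tau$. We show that the $w_j(v)$ can be chosen with at most $\nu+1$ of them nonzero. Imposing this in the selection above gives $h\le|J|\le\nu+1$.

Let $W$ be the space of directions of the affine hull of $Z$ along which $r$ is constant, so that $\dim W\le\nu+1$. By Carathéodory's theorem there are $\mu_j\ge0$, at most $\nu+1$ of them nonzero, such that $\ell':=\sum_j\mu_j\langle g_j,w_j(v)\rangle$ has the same linear part as $\ell_v$ on $W$. Both functions vanish at $z(v)$, so on $Z$ their difference is $\langle a,r-r(v)\rangle$ for some vector $a$. Then

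$$0\le\ell'(z(u))=\chi(u,v)+\langle a,r(u)-r(v)\rangle\qquad u\in U .$$

Since $\chi(u,v)=O(\|u-v\|^2)$ and $r(\cdot)$ is a diffeomorphism, $a=0$. Hence, the vectors $\mu_jw_j(v)$ can replace the $w_j(v)$.

(ii) Repeat the argument with $\tau=\Delta$, and with $U$ relatively open in the hyperplane $\sum_iu_i=\Delta$. It again gives a $C^1$ map $\lambda:U\to\mathbb R^J$ with symmetric fibers. Since $\chi$ is homogeneous, the map

$$u\mapsto\Big(\lambda\big(\Delta u/\textstyle\sum_iu_i\big),\ \sum_iu_i\Big)$$

has symmetric fibers on the open cone generated by $U$. As before, it must have at least $h$ components, that is, $|J|\ge h-1$. □

All three bounds are attained. For $E$, use $\theta_ir_i\ge\alpha_i$ and substitute $\theta_h=\tau-\sum_{i<h}\theta_i$. For $E_\Delta$, merge the terms one at a time by means of (5) below.

## 4 Second-Order Cone Models

### 4.1 Correct Models

Since a path leaves each node at most once, the arc cones in (3) can be replaced by

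$$\theta_i\sum_{e\in FS(i)}r_e\ge L\Big(\sum_{e\in FS(i)}x_e\Big)^2\qquad i\in N\setminus\{d\},$$

where $FS(i)$ is the set of arcs leaving $i$. This leaves $n$ cones and $n$ variables $t,\theta_i$. So the remark of [1] does not hold if only correctness is required. We now find the best possible number of cones.

Call a path *critical* if its delay is smaller than $\delta$ when all its arcs are reserved in full, and larger than $\delta$ when all have rate $\rho$. Let $h^*$ be the largest number of arcs of a critical path, with $h^*:=1$ if there is none.

**Theorem 4.1** *The least number of cones in a model of an instance is $h^*-1$. It is attained by a model with three-dimensional cones, and with $O(nm)$ linear constraints and continuous or binary variables.*

*Proof* For the lower bound, let $P$ be a critical path with $h^*\ge2$ arcs. By continuity, some allocation with $\rho<r_e<c_e$ on $P$ has delay exactly $\delta$. Slightly lower one of its smallest rates, say $r_{e_0}$, and raise another rate to restore the delay. Now $e_0$ is the only slowest arc.

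Put $\alpha_{e_0}:=\sigma+L$, $\alpha_e:=L$ on the other arcs of $P$, and $\Delta:=\delta-\sum_{e\in P}l_e$. Every feasible allocation on $P$ satisfies $\sum_{e\in P}\alpha_e/r_e\le\Delta$, and the converse holds near the chosen one. Thus, fixing $x=x^P$ in any model gives a local description of $E_\Delta$, and Theorem 3.1(ii) applies.

For the upper bound, force $x$ to be the incidence vector of a path $P$ by flow conservation and ordering constraints [18], and impose $\rho x_e\le r_e\le c_ex_e$. We give three groups of constraints, each of which implies feasibility.

(a) The constraint $\sigma/\rho+\sum_e(L/\rho+l_e)x_e\le\delta$.

(b) The constraints $r_e=c_ex_e$ and $\sigma x_e/c_e+\sum_{e'}(L/c_{e'}+l_{e'})x_{e'}\le\delta$, for all $e$.

(c) Let $M:=c_{max}/L$. For $k=1,\dots,h^*$, introduce binary variables $\xi_{ek}$, which assign arcs to slots, and continuous variables $p_k,q_k,\gamma,\gamma_e\in[0,M]$. For all $e$ and $k$, require

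$$\sum_k\xi_{ek}=x_e,\qquad\sum_e\xi_{ek}\le1,$$

$$Lp_k\le r_e+c_{max}(1-\xi_{ek}),\qquad(\sigma+L)q_1\le r_e+c_{max}(1-x_e),$$

$$q_k\ge\gamma-M(1-\xi_{ek}),\qquad\gamma_e\ge\gamma-M(1-x_e),\qquad\delta\gamma-\sum_el_e\gamma_e\ge1,$$

together with the $h^*-1$ rotated cones

$$(q_{k-1}-q_k)(p_k-q_k)\ge q_k^2,\quad q_{k-1}\ge q_k,\quad p_k\ge q_k\qquad k=2,\dots,h^*.\tag{5}$$

To see that (c) implies feasibility, note that for $q_k>0$ the constraint (5) is equivalent to $1/q_k\ge1/q_{k-1}+1/p_k$. If $\bar k$ is the last slot used, then $q_{\bar k}\ge\gamma>0$ and

$$\delta-\sum_{e\in P}l_e\ \ge\ \frac1\gamma\ \ge\ \frac1{q_1}+\sum_{k=2}^{\bar k}\frac1{p_k}\ \ge\ \frac\sigma{\min_{e\in P}r_e}+\sum_{e\in P}\frac L{r_e}.$$

Conversely, a feasible allocation on a noncritical path satisfies (a) or (b). One on a critical path extends to a solution of (c), as follows. Put the arcs in the slots $1,\dots,|P|$, a slowest one first. Set $p_k=r_e/L$ for the arc $e$ in slot $k$, and

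$$q_1=\frac{\min_{e\in P}r_e}{\sigma+L},\qquad\frac1{q_k}=\frac1{q_{k-1}}+\frac1{p_k},\qquad\gamma=q_{|P|},\qquad\gamma_e=\gamma x_e .$$

In the unused slots, set $p_k=q_k=0$.

All variables are bounded. Hence, three binary variables and big-M terms can require the linear constraints of at least one group to hold. The cones (5) need no switch, as they are satisfied by $p=q=0$. □

The construction works with any upper bound on $h^*$, such as $n-1$.

### 4.2 Tight Models

An *access arc* is an arc $e_0$ that is the only one leaving $s$, as when $s$ is a host attached to one router. In the rest of this section we assume that $\sigma=0$ or that there is an access arc. We put $\alpha_e:=L$ for all arcs, except that $\alpha_{e_0}:=\sigma+L$.

Flow conservation gives $x_{e_0}=1$, so (1) gives $r_{min}\le r_{e_0}$. Hence, the continuous relaxation of PM implies that $r_e>0$ whenever $x_e>0$, and that

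$$\sum_{e\in A}\Big(\frac{\alpha_ex_e^2}{r_e}+l_ex_e\Big)\le\delta,\tag{6}$$

with $0/0:=0$.

Let $Y$ be the nonempty open set of all $y\in\mathbb R^A$ with $\rho<y_e<c_e$ for all $e$ and, if $\sigma>0$, with $y_{e_0}<y_e$ for all $e\ne e_0$. For $y\in Y$, the allocation $r_e=y_ex^P_e$ has delay $\sum_{e\in P}(\alpha_e/y_e+l_e)$. Finally, let $\bar x>0$ be the average of the incidence vectors of all paths.

**Theorem 4.2** *If $\sigma=0$ or there is an access arc, then every tight parametric model has at least $m$ cones, and at least $m-1$ variables besides $x$, $r$ and $\delta$.*

*Proof* Fix $x=\bar x$ in the continuous relaxation of the model, and put $\tau:=\delta-\sum_el_e\bar x_e$. By tightness and (6), all solutions satisfy $r>0$ and $\sum_e\alpha_e\bar x_e^2/r_e\le\tau$.

Conversely, take $y\in Y$ and $\varepsilon\ge0$. For each path $P$, the model has a solution with

$$x=x^P,\qquad r_e=y_ex_e^P,\qquad\delta=\varepsilon+\sum_{e\in P}(\alpha_e/y_e+l_e).$$

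The average of these solutions lies in the relaxation, and it has

$$x=\bar x,\qquad r_e=y_e\bar x_e,\qquad\tau=\varepsilon+\sum_e\alpha_e\bar x_e^2/r_e .$$

We thus have a local description of $E$, with $h=m$ and weights $\alpha_e\bar x_e^2$. Theorem 3.1(i) concludes the proof. □

Hence, PM has at most one cone more than necessary. For $\sigma=0$ both bounds are attained: drop $t$, replace the constraints on $r_{min}$ by $r_e\ge\rho x_e$, and eliminate one $\theta_e$ by writing (2) as an equation.

### 4.3 Models with the Same Root Bound

One may hope to do much better by tailoring the model to one deadline, and by asking only for the same lower bound as PM. The following example limits the gain. We call a network *uniform* if its nodes are split into layers $\{s\}=N_0,N_1,\dots,N_H=\{d\}$ with $H\ge2$, every arc goes from a layer to the next, and all arcs have the same capacity $c$ and fixed delay $l$.

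**Theorem 4.3** *Consider a uniform network whose paths are critical, with $\sigma=0$ or with an access arc. Suppose that, for all costs $f\ge0$, the continuous relaxation of a model gives a bound at least as large as that of PM. Then the model has at least $m-n+1$ cones.*

*Proof* Let $\Delta:=\delta-Hl$. For node potentials $\pi$ with $\pi_s=0$ and $\pi_d=\Delta$, put $v_e:=\pi_j-\pi_i$ for $e=(i,j)$. Let $\Pi\subset\mathbb R^{n-2}$ be the open set of potentials for which $v>0$ and $y:=(\alpha_e/v_e)_e$ lies in $Y$.

The set $\Pi$ is nonempty. Indeed, by criticality some common rate in $(\rho,c)$ gives delay $\delta$. If $\sigma>0$, we slightly lower the rate of the access arc and raise all the others equally to compensate. In both cases the values $\alpha_e/y_e$ only depend on the layer, so they come from potentials.

For $\pi\in\Pi$, every path $P$ with the rates $y$ has delay $\delta$, and so it gives a solution $z^P$ of the model. The function

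$$\ell_\pi:=\sum_ev_e^2r_e/\alpha_e-\Delta$$

vanishes at all the $z^P$. It is nonnegative on the relaxation of PM: sum the inequalities $v_e^2r_e/\alpha_e\ge2v_ex_e-\alpha_ex_e^2/r_e$, and use (6) with $\sum_ev_ex_e=\Delta$ and $\sum_ex_e=H$. By hypothesis, it is then nonnegative on the relaxation $Z$ of the model.

Apply Lemma 2.1 to $\ell_\pi$, and consider the support $\{j:w_j\ne0\}$. There are finitely many supports. So one of them, say $J$, occurs on a set $\Pi'\subseteq\Pi$ on which no nonzero polynomial vanishes identically.

Let $V_0$ be the space of directions of the affine hull of $Z$ along which all $g_j$, $j\in J$, are constant. If $r$ is the rate part of such a direction, then $\sum_ev_e^2r_e/\alpha_e=0$ on $\Pi'$, and hence for all $\pi$. The polynomials $v_e^2$ are linearly independent: consider first the monomials $\pi_i\pi_j$ for the inner arcs, then $\pi_i$ for the arcs entering $d$, and finally $\pi_i^2$ for those leaving $s$. Thus, $r=0$ on $V_0$.

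Now fix $\pi\in\Pi'$, let $V_1$ be spanned by the differences of the $z^P$, and let $k$ be the number of cones. For $j\in J$, all the $g_j(z^P)$ are orthogonal to $w_j\ne0$. They are zero if $K_j=\mathbb R_+$, and they lie on one ray otherwise. Hence, $V_1\cap V_0$ has codimension at most $k$ in $V_1$, and the projection of $V_1$ on the rates has dimension at most $k$.

Up to the scaling by $y$, this projection is spanned by the differences of the $x^P$. Since $G$ is acyclic, their convex hull is the polytope of nonnegative unit flows. This polytope contains $\bar x>0$, so its dimension is $m-n+1$. □

## 5 Semidefinite Models

We now also allow semidefinite constraints. The *rank* of a constraint is $1$ for $\mathbb R_+$, $2$ for a second-order cone, and $k$ for a semidefinite block of order $k$. The *weight* of a system is $\sum_j(\mathrm{rank}\,K_j-1)$. Without semidefinite blocks, this is the number of cones. In this section the integer variables are binary, and the *size* of a system is the number of its constraints plus that of its binary variables.

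### 5.1 Sums of Reciprocals

The argument of Sect. 3 is specific to second-order cones. We replace it by a coloring argument, in the spirit of [9, 10], which looks at the magnitudes of the slacks instead of at their zeros.

**Lemma 5.1** *If $K$ has rank $k$ and $p_0,\dots,p_k,w_0,\dots,w_k\in K$, then*

$$\prod_i\langle p_i,w_i\rangle\le(k+1)!\sum_{\mu\ne\mathrm{id}}\prod_i\langle p_i,w_{\mu(i)}\rangle,$$

*where $\mu$ ranges over the permutations of $\{0,\dots,k\}$.*

*Proof* Both sides are linear in each vector, so we may assume that all the vectors lie on extreme rays. Put $d_{ij}:=\langle p_i,w_j\rangle^{1/2}$. By the Cauchy–Schwarz inequality, it suffices to show that

$$\prod_id_{ii}\le\sum_{\mu\ne\mathrm{id}}\prod_id_{i\mu(i)}.\tag{7}$$

For a semidefinite cone, including $\mathbb R_+$, we have $d_{ij}=|\langle a_i,b_j\rangle|$ with $a_i,b_j\in\mathbb R^k$. The matrix $(\langle a_i,b_j\rangle)$ has order $k+1$, so its determinant vanishes, which gives (7).

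For a second-order cone, after scaling we have $d_{ij}=\|a_i-b_j\|$ for unit vectors $a_i,b_j$. Ptolemy's inequality gives, for $i,j\in\{1,2\}$,

$$|d_{ij}d_{00}-d_{i0}d_{0j}|\le\|a_i-a_0\|\,\|b_j-b_0\|\le d_{ij}d_{00}+d_{i0}d_{0j}.$$

Therefore,

$$(d_{11}d_{00}-d_{10}d_{01})(d_{22}d_{00}-d_{20}d_{02})\le(d_{12}d_{00}+d_{10}d_{02})(d_{21}d_{00}+d_{20}d_{01}).$$

Expanding and dividing by $d_{00}$ gives (7), which is trivial if $d_{00}=0$. □

**Theorem 5.1** *For all positive integers $h$ and $Q$, there are a finite set $X\subset\mathbb R^h_{>0}$ and an $\eta>0$ with the following property. A system of size at most $Q$ has weight at least $h$ if its variables include $y\in\mathbb R^h$ and $\tau$, and*

*(a) every solution satisfies $y>0$ and $\tau\ge\sum_i1/y_i$;*

*(b) every $y\in X$ is part of a solution $z(y)$ with $\tau\le\eta+\sum_i1/y_i$.*

*Proof* By Ramsey's theorem, there is an $R_Q$ such that every $Q$-coloring of the pairs of $R_Q$ points has a monochromatic triple. Put

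$$M:=2^QhR_Q,\qquad\Lambda:=1+(8Q)^{h+1}((h+1)!)^2,\qquad\gamma_1:=1,\qquad\gamma_{t+1}:=\Lambda\gamma_t^2 .$$

Let $X:=X_1\times\dots\times X_h$, where $X_i:=\{\gamma_t:(i-1)M<t\le iM\}$. We fix $\eta$ at the end. With reciprocals taken componentwise, write

$$B(y,y'):=\chi(1/y,1/y')=\sum_i\varphi(y_i,y_i'),\qquad\varphi(a,b):=\frac{(a-b)^2}{ab^2}.$$

For terms $a>b$ of the sequence $\gamma$, we have $a/(4b^2)\le\varphi(a,b)\le a/b^2$.

The solutions $z(y)$ have the same binary part on a set $X'\subseteq X$ with $|X'|\ge2^{-Q}M^h=hR_QM^{h-1}$. Fix this part. For $y'\in X'$, apply Lemma 2.1 to $\ell_{1/y'}$ with unit weights $\alpha_i$, which is nonnegative by (a). By (4) and (b), the constant $\beta$ is at most $\eta$. Put

$$T_j(y,y'):=\langle g_j(z(y)),w_j(y')\rangle\ge0,\qquad S:=\sum_jT_j .$$

Then $|S-B|\le\eta$ on $X'\times X'$.

If $y,y'\in X'$ differ only in the coordinate $i$, and $y_i>y_i'$, color the pair by an index $j$ maximizing $T_j(y,y')$. On each line parallel to an axis, fewer than $R_Q$ points of $X'$ fail to be the middle point of a monochromatic triple. There are $hM^{h-1}$ such lines. Hence, some $o\in X'$ is the middle point of a monochromatic triple $a^i,o,b^i$ in every direction $i$. Let $a_i>o_i>b_i$ be the $i$-th coordinates of these three points.

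Suppose that the weight is smaller than $h$. Then some constraint $j$, of rank $k$, is the color of a set $I$ of $k$ directions; in particular, $k\le h$. Let $i_1:=\min I$. Consider the perfect matchings $\mu$ between the $k+1$ rows $o,a^i$ and the $k+1$ columns $o,b^i$, for $i\in I$. Write $S(\mu)$ and $B(\mu)$ for the products of the entries along $\mu$.

Let $\mu^*$ consist of $(a^{i_1},o)$, $(o,b^{i_1})$, and $(a^i,b^i)$ for $i\in I\setminus\{i_1\}$. We have $T_j\ge S/Q$ on these pairs, and $T_j\le S$ everywhere. So Lemma 5.1 gives

$$S(\mu^*)\le Q^{k+1}(k+1)!\sum_{\mu\ne\mu^*}S(\mu).\tag{8}$$

We now show that $B$ strictly violates (8). With $C_i:=a_i/b_i^2$ and $W:=o_{i_1}^{-1}\prod_{i\in I}C_i$, we have $B(\mu^*)\ge4^{-(k+1)}W$.

Let $\mu\ne\mu^*$. If $\mu$ contains $(o,o)$, then $B(\mu)=0$. Otherwise, expand its entries of the form $B(a^i,b^{i'})=\varphi(a_i,o_i)+\varphi(o_{i'},b_{i'})$, where $i\ne i'$. This writes $B(\mu)$ as a sum of at most $2^{k+1}$ monomials with $k+1$ factors each. In a monomial, the product of the factors with index $i$ is one of the following:

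- $1$, $\varphi(a_i,o_i)$ or $\varphi(o_i,b_i)$, each of which is at most $C_i/\Lambda$;
- $\varphi(a_i,b_i)$, which is at most $C_i$;
- $\varphi(a_i,o_i)\varphi(o_i,b_i)$, which is at most $C_i/o_i$.

The last case occurs at least once, as there are only $k$ indices. Also, $o_i\ge\Lambda o_{i_1}\ge\Lambda$ for $i>i_1$. So the monomial is at most $W/\Lambda$, unless $i_1$ is in the third case and all the other indices are in the second. That would force $\mu=\mu^*$. Therefore,

$$Q^{k+1}(k+1)!\sum_{\mu\ne\mu^*}B(\mu)\le(2Q)^{k+1}((k+1)!)^2\,\frac W\Lambda<B(\mu^*).$$

There are finitely many choices of $I$, $o$, $a^i$ and $b^i$ in $X$. So there is an $\eta>0$, depending only on $h$ and $Q$, for which all these strict inequalities survive changes of at most $\eta$ in the entries of $B$. This contradicts (8). □

### 5.2 Models for a Fixed Deadline

Fix a graph, the values $\sigma$, $L$ and $\rho$, and a deadline $0<\delta\le(\sigma+L)/\rho$. Let $\mathcal I_c$ be the instance where all arcs have capacity $c$ and fixed delay $L/c$. In the terms of [1], this is an unloaded network with link speed $c$ and no link or node delays.

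**Theorem 5.2** *For every $Q$ there is a $c_0$ such that, for $c\ge c_0$, the following holds for the models of $\mathcal I_c$ of size at most $Q$, semidefinite constraints being allowed.*

*(i) If there is an access arc, every tight model has weight at least $m-1$.*

*(ii) If some path has $H$ arcs, every model has weight at least $H-1$.*

*Proof* (i) We may assume $m\ge2$. Put $\varepsilon:=\sqrt{L/c}$ and $\bar r:=(\sigma+L)/\delta\ge\rho$. In the continuous relaxation of the model, substitute

$$x=\bar x,\qquad r_{e_0}=\bar r\,(1+\varepsilon\tau/\delta),\qquad r_e=L\bar x_e^2y_e/\varepsilon\quad(e\ne e_0).$$

The resulting system has size at most $2Q$. We check the hypotheses of Theorem 5.1 with $h=m-1$.

By (6), every solution has $y>0$, $r_{e_0}>0$ and

$$\delta\ \ge\ \frac{\delta}{1+\varepsilon\tau/\delta}+\varepsilon\sum_{e\ne e_0}\frac1{y_e}\ \ge\ \delta-\varepsilon\tau+\varepsilon\sum_{e\ne e_0}\frac1{y_e}.$$

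This is (a).

For (b), take $y\in X$. On each path $P$, give the arcs $e\ne e_0$ the rates $L\bar x_ey_e/\varepsilon$. Give $e_0$ the rate $(\sigma+L)/(\delta-\varepsilon\omega_P)$, where

$$\omega_P:=|P|\varepsilon+\sum_{e\in P\setminus\{e_0\}}\frac1{\bar x_ey_e}.$$

For small $\varepsilon$, these rates lie between $\rho$ and $c=L/\varepsilon^2$, the arc $e_0$ is the slowest, and the delay is exactly $\delta$. The average of the corresponding solutions lies in the relaxation. It has $x=\bar x$, the prescribed $y$, and $\tau=\sum_{e\ne e_0}1/y_e+O(\varepsilon)$. Since $X$ is finite, (b) holds for all small enough $\varepsilon$.

(ii) Use the same substitution in the model itself, keeping its binary variables. Take as $\bar x$ the incidence vector of the given path and as $e_0$ its first arc, and introduce $y_e$ only for its other $H-1$ arcs. Inequality (6) now follows from feasibility, and no averaging is needed. □

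The threshold $c_0$ given by this proof is very large. Thus, unlike the results of Sect. 4, Theorem 5.2 is a worst-case statement. It applies to every modeling scheme whose size is bounded by a function of the graph, as that of PM is.

## 6 Conclusions

A sum of reciprocals cannot be described with fewer second-order cones by using larger ones, by adding linear constraints or integer variables, or by restricting the range of the variables. For delay-constrained routing, the number of cones needed for correctness is therefore set by the longest critical path. The number needed for the strength of the Perspective Reformulation is instead set by the whole network. With an access arc or zero burst, the model of [1] is within one cone of the best tight parametric model.

Three questions remain open. For $\sigma>0$ and an access arc, we do not know whether $m$ cones always suffice for a tight parametric model. For $\sigma>0$ and no access arc, (6) is not available, and the right number may be smaller. Finally, we do not know whether the semidefinite bound of Sect. 5 also holds locally, as Theorem 3.1 does.
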